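\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\FA}{\mathcal{F}^{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hf}{\tfrac12}

\begin{document}

\title{The $\FA$ Quantifier Fuzzification Mechanism: exact order of the worst-case distance to Zadeh's model for quantitative quantifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D\'{\i}az-Hermida, Matabuena and Vidal showed that, as the base set grows, the fuzzy quantification model $\FA$ approaches Zadeh's sigma-count model for quantitative quantifiers whose support function is continuous around the mean proportions. We determine the order of the worst-case distance between the two models. For every arity $n$, every finite base set and every support function, continuous or not, this distance lies between $\Omega/50$ and $C^{n}\Omega$. Here $C$ is an absolute constant and $\Omega$ is an explicit supremum of second differences of the support function. An exponential dependence on $n$ is unavoidable. In each fixed arity we thus obtain a necessary and sufficient condition for uniform convergence at any prescribed rate, and a local version contains the earlier limit theorem. For binary proportional quantifiers given by a continuous fuzzy number, we also find the worst-case distance, up to absolute constants, when the sigma-count of the first argument is at least $\lambda\geq1$.
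\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} models for evaluating fuzzy quantified sentences differ both in behavior and in cost. Zadeh's model \cite{Zadeh} applies a support function to sums of membership degrees and takes linear time. The model $\FA$ \cite{DBL} averages the quantifier over random crisp representatives of its arguments. On finite sets it satisfies Gl\"ockner's axioms \cite{Glockner}, but it is more expensive. It is therefore useful to know when one model can replace the other.

For unary proportional quantifiers with a continuous support function, the two models were shown to agree in the limit in \cite[Theorem 51]{DBL}. D\'{\i}az-Hermida, Matabuena and Vidal \cite[Section VI]{DMV} extended this to quantitative quantifiers of any arity, assuming continuity around the mean proportions. Their theorem has no rate and no converse.

The closest quantitative results concern the Bernstein polynomials $B_mf$, which correspond to one argument with all its membership degrees equal. For continuous $f$, the direct estimate \cite{DT} and the strong converse inequality of Totik \cite{Totik} and of Knoop and Zhou \cite{KZ} show that $\|B_mf-f\|_\infty$ has the order of the Ditzian--Totik modulus $\omega_\varphi^2(f,m^{-1/2})$. Kolomoitsev \cite{Kolomoitsev} has recently obtained versions in discrete and mixed metrics. Hoeffding's extremal theorem \cite{Hoeffding56} reduces unequal Bernoulli trials to equal ones. Up to constants, the unary continuous case of our main theorem follows from these results, and we do not claim it as new.

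In several variables there are direct and converse theorems for Bernstein polynomials on the simplex and the cube \cite{DZ}, but they concern a different problem. Under $\FA$ every element has its own distribution, and this distribution must be a product over the arguments. Even the class of functions with zero error differs from that of the simplex (Example \ref{ex:binary}).

The main result of this paper covers all quantitative quantifiers. If $\Gamma_m(q)$ is the largest distance between the two models over all $n$-tuples of fuzzy subsets of an $m$-element set, then
\[
\tfrac1{50}\,\Omega_m(q)\leq\Gamma_m(q)\leq C^n\,\Omega_m(q),
\]
where $\Omega_m$ is the modulus of Definition \ref{def:mod}. This holds for each single $m$ and needs no regularity of the support function $q$. To our knowledge, no such characterization was available for $n\geq2$.

The paper is organized as follows. Sections \ref{sec:frame} and \ref{sec:FA} define the two models and the modulus. Section \ref{sec:blocks} studies inputs with repeated elements and proves the lower bound. Section \ref{sec:limit} contains the main theorem and its local version. Section \ref{sec:quality} treats the dependence on the arity, the fastest possible rate and binary proportional quantifiers. One estimate needed for the main theorem is proved in the Appendix.

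\section{The fuzzy quantification framework}\label{sec:frame}

Let $E=\{e_1,\ldots,e_m\}$ and $m,n\geq1$. We write $[n]=\{1,\ldots,n\}$ and $D=2^n$. A semi-fuzzy quantifier is a map $Q:\mathcal P(E)^n\to[0,1]$. It is \emph{quantitative} if it is invariant under permutations of $E$. By \cite[Theorem 11.32]{Glockner}, this means that
\begin{equation}\label{eq:Q}
Q(Y_1,\ldots,Y_n)=q\left(\frac{|\Phi_1(Y_1,\ldots,Y_n)|}{m},\ldots,\frac{|\Phi_K(Y_1,\ldots,Y_n)|}{m}\right)
\end{equation}
for some Boolean combinations $\Phi_1,\ldots,\Phi_K$ and some \emph{support function} $q$.

We identify fuzzy sets $X_1,\ldots,X_n$ with the $m\times n$ matrix $X$ of entries $x_{ij}=\mu_{X_j}(e_i)$. Its rows are $x_i\in[0,1]^n$. For a row $y$ and $A\subseteq[n]$, put
\[
y^A=\prod_{l\in A}y_l,\qquad \pi_A(y)=y^A\prod_{l\notin A}(1-y_l),\qquad s_A(X)=\sum_{i=1}^m x_i^A .
\]
The numbers $s_A(X)$ are the \emph{sigma-counts} of $X$.

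The Boolean combinations define a map $\Phi:\{0,1\}^n\to\{0,1\}^K$. We extend it by $\Phi(y)=\sum_A\pi_A(y)\Phi(1_A)$, where $1_A$ is the indicator vector of $A$. The extension is multi-affine, that is, affine in each variable. For intersections of arguments and complements it is the product t-norm used in \cite{DMV}. The vector of mean proportions is
\[
\sigma(X)=\frac1m\sum_{i=1}^m\Phi(x_i)\ \in\ \Pi:=\operatorname{conv}\{\Phi(1_A):A\subseteq[n]\}.
\]
Unless otherwise stated, $q:\Pi\to[0,1]$ is arbitrary. It may depend on $m$, so absolute quantifiers are included.

\section{The QFM $\FA$ and Zadeh's model}\label{sec:FA}

To \emph{round} an entry $x$ is to replace it by an independent Bernoulli variable of mean $x$.

\begin{definition}
Let $Q$ be given by (\ref{eq:Q}), and let $Y$ be obtained by rounding all the entries of $X$. Zadeh's model, the quantifier fuzzification mechanism (QFM) $\FA$ and their worst-case distance are
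\[
Z(X)=q(\sigma(X)),\qquad F(X)=\FA(Q)(X)=\EE Z(Y),\qquad \Gamma_m(q)=\sup_X|F(X)-Z(X)|.
\]
\end{definition}

The function $F$ is multi-affine in the entries. Hence rounding some of them does not change its expected value.

A \emph{block} of $X$ is a set of $k\geq1$ rows that are all equal to the same $y$. Given a block and a column $j$, the corresponding \emph{section} $g:[0,k]\to\mathbb R$ sends $t$ to the value of $Z$ when the $j$-th entries of the block are set to $t/k$. If these entries are set to arbitrary values $p_1,\ldots,p_k\in[0,1]$, the value of $Z$ is $g(p_1+\cdots+p_k)$. A pair $(t,d)$ is \emph{admissible} if
\[
d\geq0,\qquad t\pm d\in[0,k],\qquad d^2\leq t(k-t)/k .
\]

\begin{definition}\label{def:mod}
The modulus $\Omega_m(q)$ is the supremum of $|g(t+d)-2g(t)+g(t-d)|$ over all sections and all admissible pairs. Equivalently,
\begin{equation}\label{eq:mod}
\Omega_m(q)=\sup\left|q\Big(\sigma(X)+\frac dm\,\partial_j\Phi(y)\Big)-2q(\sigma(X))+q\Big(\sigma(X)-\frac dm\,\partial_j\Phi(y)\Big)\right|,
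\end{equation}
where $X$ has a block of $k$ rows equal to $y$, $j\in[n]$, and $(ky_j,d)$ is admissible.
\end{definition}

The steps in (\ref{eq:mod}) have maximum norm at most $1/(2\sqrt m)$.

\begin{example}\label{ex:unary}
Let $\varphi(x)=\sqrt{x(1-x)}$ and
\[
\omega^2_\varphi(f,t)=\sup\{|f(x+h)-2f(x)+f(x-h)|:\ x\pm h\in[0,1],\ 0\leq h\leq t\varphi(x)\}.
\]
For $Q(Y)=q(|Y|/m)$ we have $\Omega_m(q)=\omega_\varphi^2(q,m^{-1/2})$. Indeed, blocks with $k=m$ give all these differences. Smaller blocks give no others, since $k\varphi^2(y)\leq m\varphi^2(\sigma(X))$ by concavity.
\end{example}

The proofs use a slightly wider class. A \emph{count function} is a bounded real function $Z$ of $X$ that depends only on the sigma-counts. We define $F$, the sections, the distance $\Gamma$ and the modulus $\Omega$ of a count function in the same way. Two facts are immediate.
\begin{itemize}
\item Fixing some rows gives a count function of the other rows, whose modulus is at most $\Omega$.
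\item Replacing every entry $x$ of one column by $1-x$ gives a count function with the same $\Gamma$ and $\Omega$.
\end{itemize}

\section{Analysis of the behavior of the $\FA$ QFM on blocks}\label{sec:blocks}

In this section $Z$ is a count function. If $\varepsilon_1,\ldots,\varepsilon_k$ are independent uniform signs and $V=k^{-1/2}\sum_i\varepsilon_i$, recall that $\EE V=\EE V^3=0$, $\EE V^2=1$, $\EE V^4\leq3$ and $\EE V^6\leq15$.

\subsection{Rounding a block}

The first step below is the classical proof of Whitney's inequality for second differences \cite{Whitney}.

\begin{lemma}\label{lem:growth}
For every section $g$ there is an affine function $L$ such that $\gamma(u)=g(k/2+u)-L(u)$ satisfies
\[
|\gamma(u)|\leq\Omega\quad\text{if }|u|\leq\sqrt k/2,\qquad |\gamma(u)|\leq2\Omega\,(1+4u^2/k)^2\quad\text{if }|u|\leq k/2 .
\]
\end{lemma}

\begin{proof}
Put $a=\sqrt k/2$ and choose $L$ so that $\gamma(\pm a)=0$. Let $M=\sup_{[-a,a]}|\gamma|$. At $k/2+u$ the bound on the step reads $d^2\leq k/4-u^2/k$. For $|u|\leq a$, the step $a-|u|$ is therefore admissible, and it gives $2|\gamma(u)|\leq M+\Omega$. Hence $M\leq\Omega$.

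For general $u$, put $p=\max(1,\lceil4u^2/k\rceil)$ and $d=u/p$. For $0\leq i<p$,
\[
d^2\leq\frac k{4p}\leq\frac k4\big(1-(1-1/p)^2\big)\leq\frac k4-\frac{(id)^2}k .
\]
So $|d|\leq a$, and all the second differences in the identity
\[
\gamma(u)=p\gamma(d)-(p-1)\gamma(0)+\sum_{i=1}^{p-1}(p-i)\big[\gamma((i+1)d)-2\gamma(id)+\gamma((i-1)d)\big]
\]
are admissible. It follows that $|\gamma(u)|\leq2p^2\Omega$.
\end{proof}

\begin{lemma}\label{lem:dyadic}
If all but $r$ entries of $X$ belong to $\{0,\hf,1\}$, then $|F(X)-Z(X)|\leq(r+13n3^{n-1})\,\Omega$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:growth} with $k=1$, rounding one entry changes the expected value of $Z$ by at most $\Omega$. Rounding the $j$-th entries of a block with $y_j=\hf$ changes it by
\[
|\EE\gamma(\sqrt k\,V/2)-\gamma(0)|\leq2\Omega\,\EE(1+V^2)^2+\Omega\leq13\Omega .
\]
Round the $r$ exceptional entries one by one, and then round the columns in order. Whatever the previous outcomes, when column $j$ is reached the rows with $j$-th entry $\hf$ form at most $3^{n-1}$ blocks.
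\end{proof}

\subsection{The lower bound}

We use the standard device of averaging the iterates of an operator.

\begin{proposition}\label{prop:lower}
$\Omega\leq50\,\Gamma$.
\end{proposition}

\begin{proof}
Fix a section $g$. Set the $k$ entries that define it to $p_1,\ldots,p_k$, and let $\xi_1,\ldots,\xi_k$ be their roundings. This rounding preserves the expected value of $F$, and $|F-Z|\leq\Gamma$ before and after it. Hence
\begin{equation}\label{eq:PB}
\Big|\EE g\Big(\sum_i\xi_i\Big)-g\Big(\sum_ip_i\Big)\Big|\leq2\Gamma .
\end{equation}
Taking a single fractional $p_i$ shows that $g$ is within $2\Gamma$ of its piecewise linear interpolant at the integers. Let $Hg(a)=\frac14(g(a-1)+2g(a)+g(a+1))$. Taking $2i$ parameters equal to $\hf$, $a-i$ equal to $1$ and the rest equal to $0$ shows that $|H^ig(a)-g(a)|\leq2\Gamma$ for integers $a\in[i,k-i]$.

Let $(t,d)$ be admissible and let $u=\min(t,k-t)$, so that $u\geq\max(d,d^2)$. Take an integer $r$ with $1\leq r\leq\lfloor u-d\rfloor+1$. Define $\bar g=\frac1r\sum_{i=0}^{r-1}H^ig$ at the integers of $[r-1,k-r+1]$, and interpolate linearly. This interval contains $[t-d,t+d]$, and on it $|\bar g-g|\leq4\Gamma$. At an interior integer $a$, the slope of $\bar g$ jumps by
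\[
J_a=\tfrac4r\,(H^rg(a)-g(a)),\qquad |J_a|\leq8\Gamma/r .
\]
The second difference of $\bar g$ at $(t,d)$ equals $\sum_a(d-|a-t|)_+J_a$, and $\sum_a(d-|a-t|)_+\leq d^2+d$. Therefore
\begin{equation}\label{eq:conv}
|g(t+d)-2g(t)+g(t-d)|\leq\Big(16+8\,\frac{d^2+d}r\Big)\Gamma .
\end{equation}
For $r=\lfloor u-d\rfloor+1$ we have $r\geq\max(1,d^2-d)$, so $(d^2+d)/r\leq2+\sqrt5<17/4$.
\end{proof}

\section{Two-sided approximation of the $\FA$ QFM}\label{sec:limit}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $m,n,K\geq1$, all Boolean combinations $\Phi_1,\ldots,\Phi_K$ and every $q:\Pi\to[0,1]$,
\[
\tfrac1{50}\,\Omega_m(q)\leq\Gamma_m(q)\leq C^n\,\Omega_m(q).
\]
The same inequalities hold for every count function.
\end{theorem}

In particular, for any sequence of quantitative quantifiers of fixed arity, $\Gamma_m(q_m)\to0$ if and only if $\Omega_m(q_m)\to0$, and the two sequences have the same order.

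We first outline the proof of the upper bound. The modulus only concerns equal rows, while the rows of $X$ may all be different. We therefore deform $X$, keeping its sigma-counts and hence $Z$ fixed, until Lemma \ref{lem:dyadic} applies. Only a few rows move at a time. The key estimate says that the derivatives of $F$ with respect to these rows are nearly the values of a single multi-affine function. The contribution of that function cancels because the sigma-counts are constant, and the remaining terms have a bounded sum.

From now on, $a\lesssim b$ means $a\leq C^nb$ for some absolute constant $C$. Given $X$ with entries in $[0,\hf]$ and sigma-counts $s_A$, define for $y\in\mathbb C^n$
\[
\ell(y)=\sum_{A\subseteq[n]}\frac{|y^A|}{1+s_A},\qquad \ell_j(y)=\sum_{A\ni j}\frac{|y^{A\setminus\{j\}}|}{1+s_A}.
\]
Then $\ell_j$ does not depend on $y_j$, and
\begin{equation}\label{eq:lev}
\sum_i\ell(x_i)\leq D,\qquad x_{ij}\,\ell_j(x_i)\leq\ell(x_i).
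\end{equation}
We call $y$ \emph{light} if $\ell(y)\leq\eta$ and $|y_l|\leq\hf$ for all $l$. The number $\eta>0$ is fixed in Lemma \ref{lem:prod}. It depends only on $n$ and satisfies $1/\eta\lesssim1$.

\begin{proposition}\label{prop:grad}
Let $Z$ be a count function, let $X$ have entries in $[0,\hf]$, and let $j\in[n]$. For every set $I$ of at most $D$ light rows, there is a multi-affine function $\Lambda(y)$, independent of $y_j$, such that
\[
\left|\frac{\partial F}{\partial x_{ij}}(X)-\Lambda(x_i)\right|\lesssim\Omega\,\ell_j(x_i)\qquad\text{for all }i\in I .
\]
\end{proposition}

The proof is given in the Appendix.

\begin{lemma}\label{lem:move}
Let $Z$ be a count function, let $X$ have entries in $[0,\hf]$, and let $j\in[n]$. By changing only column $j$ one can obtain a matrix $X'$ with entries in $[0,\hf]$ and the same sigma-counts, such that at most $D+D/\eta$ entries of column $j$ lie outside $\{0,\hf\}$ and $|F(X')-F(X)|\lesssim\Omega$.
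\end{lemma}

\begin{proof}
As in the rounding method of Beck and Fiala \cite{BF}, we pass to a vertex of a polytope. Rows that are not light are left unchanged. For a light row $i$, let $c_i\in[x_{ij},\hf]$ be the largest value of its $j$-th entry for which it is still light. Consider the vectors $(t_i)$, indexed by the light rows, such that
\begin{equation}\label{eq:poly}
0\leq t_i\leq c_i,\qquad \sum_i(t_i-x_{ij})\,x_i^A=0\quad\text{for all }A\not\ni j .
\end{equation}
They form a nonempty polytope. Choose a vertex and put $x'_{ij}=t_i$. The sigma-counts are unchanged, and so is $\ell$.

There are $D/2$ equations in (\ref{eq:poly}), so all but $D/2$ of the $t_i$ lie in $\{0,c_i\}$. If row $i$ is not light, or if $t_i=c_i<\hf$, then $\ell(x_i')\geq\eta$. By (\ref{eq:lev}) for $X'$, there are at most $D/\eta$ such rows. This bounds the number of exceptional entries.

Let $d_i=t_i-x_{ij}$. Consider the vectors $b$ such that $\sum_ib_ix_i^A=0$ for all $A\not\ni j$ and each $b_i$ is a nonnegative multiple of $d_i$. They form a pointed polyhedral cone that contains $d$. Its extreme rays have at most $D/2+1\leq D$ nonzero coordinates. Write $d$ as a finite sum of vectors on these rays, and add them to column $j$ one after another, along straight segments. Each entry moves monotonically from $x_{ij}$ to $t_i$. The sigma-counts stay constant, and the moving rows stay light.

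At each point of the segment with direction $b$, apply Proposition \ref{prop:grad} to the support of $b$. The function $\Lambda$ is a linear combination of the monomials $y^A$ with $A\not\ni j$, so $\sum_ib_i\Lambda(x_i)=0$. The derivative of $F$ along the segment is therefore $\lesssim\Omega\sum_i|b_i|\ell_j(x_i)$ in absolute value. The numbers $\ell_j(x_i)$ do not change during the motion. Adding over the segments and using (\ref{eq:lev}),
\[
|F(X')-F(X)|\lesssim\Omega\sum_i|d_i|\,\ell_j(x_i)\leq\Omega\sum_i\big(\ell(x_i)+\ell(x_i')\big)\leq2D\,\Omega .
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound is Proposition \ref{prop:lower}. For the upper bound, suppose first that the entries of $X$ lie in $[0,\hf]$. Apply Lemma \ref{lem:move} to the columns in turn. The resulting matrix $X^*$ satisfies $Z(X^*)=Z(X)$ and $|F(X^*)-F(X)|\lesssim\Omega$. At most $n(D+D/\eta)\lesssim1$ of its entries lie outside $\{0,\hf\}$. Lemma \ref{lem:dyadic}, applied to $X^*$, now gives $|F(X)-Z(X)|\lesssim\Omega$.

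For general $X$, divide the rows into at most $D$ classes according to which of their entries exceed $\hf$. Round one class after another. Conditionally on the earlier outcomes, $Z$ is a count function of the current class, with modulus at most $\Omega$. After complementing some columns, the entries of that class lie in $[0,\hf]$. By the first case, each class changes the expected value of $Z$ by $\lesssim\Omega$. Summing over the classes completes the proof.
\end{proof}

The theorem can be localized. For $U\subseteq\Pi$, define $\Gamma_m(q;U)$ and $\Omega_m(q;U)$ by allowing only matrices with $\sigma(X)\in U$ in the definition of $\Gamma_m$ and in (\ref{eq:mod}). An empty supremum is $0$. Let $U^\delta$ be the set of points of $\Pi$ within distance $\delta$ of $U$ in the maximum norm.

\begin{theorem}\label{thm:local}
Let $q:\Pi\to[0,1]$, $U\subseteq\Pi$, $0<\delta\leq1$ and $m\delta^2\geq16$. Then
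\[
\Omega_m(q;U)\leq\frac{50}\delta\,\Gamma_m(q;U^\delta),\qquad
\Gamma_m(q;U)\leq\frac4\delta\Big(C^n\,\Omega_m(q;U^\delta)+2Ke^{-m\delta^2/2}\Big).
\]
\end{theorem}

\begin{proof}
Put $b=\lfloor\delta m/2\rfloor$, so that $b\geq7\delta m/16$. For the first inequality, repeat the proof of (\ref{eq:conv}) with $r=\min(\lfloor u-d\rfloor+1,b)$. The instances of (\ref{eq:PB}) that are needed involve only sums within $d+1+r\leq\delta m$ of $t$. The corresponding matrices have proportions in $U^\delta$. Since $d^2+d\leq3m/8$, we have $(d^2+d)/r\leq17/(4\delta)$, which gives the claim.

For the second inequality, let $\sigma(X)\in U$. Divide the rows into at most $4/\delta$ batches of at most $b$ rows, and round the batches in turn. By Hoeffding's inequality \cite{Hoeffding63}, before any given batch the proportions are within $\delta/2$ of $\sigma(X)$, except with probability at most $2Ke^{-m\delta^2/2}$. When they are, every choice of entries in the batch gives proportions in $U^\delta$. Theorem \ref{thm:main}, applied to the batch, then bounds the conditional change in the expected value of $Z$ by $C^n\Omega_m(q;U^\delta)$. Otherwise that change is at most $1$.
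\end{proof}

Suppose that $q$ is fixed and continuous on a neighborhood of a point. Take a small ball $U$ around the point and a small $\delta$. Uniform continuity gives $\Omega_m(q;U^\delta)\to0$, and so $\Gamma_m(q;U)\to0$. This is the limit theorem of \cite{DMV}.

\section{Quality of the convergence}\label{sec:quality}

\subsection{Dependence on the arity}

\begin{proposition}
If $\Gamma_m(q)\leq C_n\Omega_m(q)$ for all $m$ and all quantitative quantifiers of arity $n$, then $C_n\geq(2^n-1)/4$.
\end{proposition}

\begin{proof}
Take $\Phi=(\pi_A)_A$ and $q(u)=\sum_Au_A\log u_A$. An affine change of its values puts them in $[0,1]$ and does not alter $\Gamma_m/\Omega_m$. In (\ref{eq:mod}) write $u=\sigma(X)$ and $h_A=d\,\partial_j\pi_A(y)/m$, with $d>0$. We have $u_A\geq k\pi_A(y)/m$ and $(1+t)\log(1+t)\leq t+t^2$. The second difference is therefore nonnegative and at most
\[
2\sum_{A:\,h_A\neq0}\frac{h_A^2}{u_A}\leq\frac{2d^2}{mk\,y_j(1-y_j)}\leq\frac2m .
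\]
Now let all the entries of $X$ be $\hf$. Then $2m(Z(Y)-Z(X))$ is the likelihood ratio statistic of a uniform multinomial sample. It is nonnegative and converges in law to a $\chi^2$ variable with $D-1$ degrees of freedom. Fatou's lemma gives $\liminf m\Gamma_m(q)\geq(D-1)/2$.
\end{proof}

\subsection{Necessity of continuity and the fastest rate}

For a fixed $q$, Theorem \ref{thm:main} gives $\Gamma_m(q)=O(m^{-\alpha/2})$ if $q$ is H\"older continuous of order $\alpha\leq1$, and $\Gamma_m(q)=O(1/m)$ if $q$ has a Lipschitz gradient. The lower bound gives statements in the opposite direction.

\begin{proposition}\label{prop:sat}
Let $\Phi$ and $q:\Pi\to[0,1]$ be independent of $m$.
\begin{enumerate}
\item If $\liminf\Gamma_m(q)=0$, then $q$ is continuous on the relative interior of $\Pi$.
\item If $q$ is continuous on $\Pi$ and $\liminf m\Gamma_m(q)=0$, then $q$ is affine on every segment of $\Pi$ parallel to a vector $\partial_j\Phi(y)$ with $y\in[0,1]^n$. Consequently $\Gamma_m(q)=0$ for all $m$.
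\end{enumerate}
\end{proposition}

\begin{proof}
Let $W$ be a compact subset of the relative interior and let $v=\partial_j\Phi(y)$. We may assume $y_j=\hf$. There is $\beta>0$ such that every $u\in W$ is a convex combination $\sum_A\theta_A\Phi(1_A)$ with all $\theta_A\geq2\beta$. Let $m\geq n/\beta$, and take $k=\lfloor\beta m\rfloor$ rows equal to $y$. The remaining masses $m\theta_A-k\pi_A(y)$ are at least $n$ and add up to $m-k$.

Go through the nonempty sets $A$ in order of decreasing size. For each one, add a row on the edge from $1_A$ to $1_{A\setminus\{\max A\}}$ that uses up the fractional part of the mass left at $A$. Each mass decreases by at most $n$ in total. At the end all of them are nonnegative integers, and we complete the matrix with crisp rows. This gives $\sigma(X)=u$. Hence, for some $c>0$ depending on $W$,
\begin{equation}\label{eq:int}
|q(u+tv)-2q(u)+q(u-tv)|\leq50\,\Gamma_m(q)\qquad(u\in W,\ |t|\leq c/\sqrt m).
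\end{equation}

For the first claim, choose $m$ so that the right side is at most $\epsilon$. For small $t$ we then have $2|q(u+tv)-q(u)|\leq|q(u+2tv)-q(u)|+\epsilon$. Iterating $r$ times gives $|q(u+tv)-q(u)|\leq2^{-r}+\epsilon$ when $2^r|t|$ is small, locally uniformly in $u$. The finitely many vectors $\partial_j\Phi(1_A)$ span the directions of $\Pi$, so continuity follows.

For the second claim, take $t=c/\sqrt m$ in (\ref{eq:int}), divide by $t^2$ and pass to a subsequence. We obtain $\partial_v^2q=0$ in the sense of distributions. Thus $q$ is affine along $v$ in the relative interior, and by continuity on all of $\Pi$. So $\Omega_m(q)=0$.
\end{proof}

\begin{example}\label{ex:binary}
Every binary quantitative quantifier can be written with $\Phi(y)=(y_1,y_2,y_1y_2)$. The directions in (\ref{eq:mod}) are then $(1,0,t)$ and $(0,1,t)$, for $0\leq t\leq1$. Being affine along all of them forces every second derivative except $\partial_1\partial_2q$ to vanish. For a fixed continuous $q$, the two models therefore coincide for all $m$ exactly when $q(u)$ is an affine function plus a multiple of $u_1u_2$. For every other continuous $q$, $\liminf m\Gamma_m(q)>0$. The Bernstein polynomials of the simplex $\Pi$ do not reproduce $u_1u_2$.
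\end{example}

\subsection{Binary proportional quantifiers}

Let $Q(Y_1,Y_2)=f(|Y_1\cap Y_2|/|Y_1|)$ if $Y_1\neq\varnothing$, and $Q(\varnothing,Y_2)=c$. The relevant size here is the sigma-count of $X_1$, since a large base set does not prevent $X_1$ from being small. Zadeh's value is $f(\rho)$, where $\rho=\sum_ix_{i1}x_{i2}/\sum_ix_{i1}$. Let $R_\lambda$ be the supremum of $|\FA(Q)(X)-f(\rho)|$ over all finite base sets and all $X$ with $\sum_ix_{i1}\geq\lambda$.

\begin{theorem}
For every continuous $f:[0,1]\to\mathbb R$, every $c\in\mathbb R$ and every $\lambda\geq1$, the quantity $R_\lambda$ lies between two positive absolute multiples of
\[
\omega_\varphi^2(f,\lambda^{-1/2})+\frac{|f(1)-f(0)|}\lambda+e^{-\lambda}|c-f(0)| .
\]
\end{theorem}

\begin{proof}
Write $\omega=\omega^2_\varphi(f,\lambda^{-1/2})$ and $J=|f(1)-f(0)|$. All implied constants in this proof are absolute. By \cite[Theorem 2.1.1]{DT}, there is a continuous $g$, with $g'$ locally absolutely continuous on $(0,1)$, such that
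\begin{equation}\label{eq:K}
\|f-g\|_\infty=O(\omega),\qquad M:=\|\varphi^2g''\|_\infty=O(\lambda\omega).
\end{equation}
That theorem applies when $\lambda\geq\lambda_0$ for an absolute $\lambda_0$. For smaller $\lambda$ we use the function belonging to $\lambda_0$. By concavity, $|u-t|/\varphi^2(t)\leq|u-\rho|/\varphi^2(\rho)$ for $t$ between $u$ and $\rho$. Hence, for $0<\rho<1$ and $0\leq u\leq1$,
\begin{equation}\label{eq:taylor}
|g(u)-g(\rho)-g'(\rho)(u-\rho)|\leq M(u-\rho)^2/\varphi^2(\rho).
\end{equation}
Combining the cases $u=0$ and $u=1$ gives
\begin{equation}\label{eq:slope}
\varphi^2(\rho)|g'(\rho)|+|f(\rho)-f(0)|=O(\lambda\omega+J).
\end{equation}

\emph{Upper bound.} The claimed bound is nonincreasing in $\lambda$, so assume $\sum_ix_{i1}=\lambda$. Let $(\xi_i,\zeta_i)$ be the rounded rows. Put $N=\sum_i\xi_i$, $W_i=\xi_i(\zeta_i-\rho)$ and $w_i=\EE W_i$. Let $T=\sum_iW_i/N$, with $T=0$ if $N=0$. Then
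\[
\FA(Q)(X)-f(\rho)=\EE f(\rho+T)-f(\rho)+\Pr(N=0)\,(c-f(\rho)),
\]
and $\Pr(N=0)\leq e^{-\lambda}\leq1/\lambda$. If $\rho\in\{0,1\}$, then $T=0$ almost surely and we are done. Otherwise (\ref{eq:slope}) handles the last term. By (\ref{eq:K})--(\ref{eq:slope}), it remains to prove
\begin{equation}\label{eq:mom}
|\EE T|+\EE T^2=O(\varphi^2(\rho)/\lambda).
\end{equation}
Direct computation gives $\sum_iw_i=0$, $\sum_i|w_i|\leq2\lambda\varphi^2(\rho)$ and $\sum_i\EE W_i^2=\lambda\varphi^2(\rho)$. By independence,
\begin{align*}
\EE T&=\sum_iw_i\,\EE(1+N-\xi_i)^{-1},\\
\EE T^2&=\sum_i\EE W_i^2\;\EE(1+N-\xi_i)^{-2}+\sum_{i\neq l}w_iw_l\,\EE(2+N-\xi_i-\xi_l)^{-2}.
\end{align*}
Since $\EE t^N\leq e^{-\lambda(1-t)}$, for each integer $r\geq1$ we have
\[
\EE(1+N)^{-r}\leq r\int_0^1(1-t)^{r-1}\,\EE t^N\,dt\leq r!\,\lambda^{-r}.
\]
So the first sum in $\EE T^2$ is $O(\varphi^2(\rho)/\lambda)$. In $\EE T$, replace each expectation by $\EE(1+N)^{-1}$. The error in each expectation is $O(\lambda^{-2})$, and the new sum is zero. In the sum over $i\neq l$, replace each expectation by $\EE(2+N)^{-2}$. The error in each is $O(\lambda^{-3})$, and the new sum is nonpositive because $\sum_{i\neq l}w_iw_l=-\sum_iw_i^2$. This proves (\ref{eq:mom}).

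\emph{Lower bound.} Let $k=\lceil\lambda\rceil\leq2\lambda$. Take $X_1=E$ with $|E|=k$. Proposition \ref{prop:lower} and Example \ref{ex:unary} give $\omega^2_\varphi(f,k^{-1/2})\leq50R_\lambda$. Using (\ref{eq:K}) with $k$ in place of $\lambda$, together with (\ref{eq:taylor}), we get $\omega=O(\omega^2_\varphi(f,k^{-1/2}))=O(R_\lambda)$.

Next take all rows equal to $(\lambda/m,0)$ and let $m\to\infty$. This gives $e^{-\lambda}|c-f(0)|\leq R_\lambda$.

Finally take $k$ rows $(1,1)$ and $2k$ rows $(\hf,0)$. Then $\rho=\hf$ and $\rho+T=k/(k+B)$, where $B$ is binomial with parameters $(2k,\hf)$. The second derivative of $k/(k+x)$ is at least $2/(27k^2)$ on $[0,2k]$, so $\EE T\geq1/(54k)$. Write $f$ as an affine function plus a function vanishing at $0$ and $1$, and apply the upper bound to the latter, with $c=0$. We obtain $J/(54k)\leq R_\lambda+O(\omega)=O(R_\lambda)$.
\end{proof}

\section{Conclusions}

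For quantitative quantifiers on finite base sets, second differences of the support function determine the worst-case error of replacing $\FA$ by Zadeh's model, up to a factor that depends only on the arity. In fixed arity, this turns the sufficient condition of \cite{DMV} into a criterion for uniform convergence, with matching rates. The best factor in the upper bound lies between $(2^n-1)/4$ and $C^n$. We have not determined the base of this exponential, and the value of $C$ given by our proof is too large for numerical use.

\begin{thebibliography}{99}

\bibitem{BF} J. Beck and T. Fiala, ``Integer-making theorems,'' \emph{Discrete Appl. Math.}, vol. 3, 1981.

\bibitem{DBL} F. D\'{\i}az-Hermida, A. Bugar\'{\i}n and D. E. Losada, ``The probabilistic quantifier fuzzification mechanism $\FA$: a theoretical analysis,'' arXiv:1410.7223.

\bibitem{DMV} F. D\'{\i}az-Hermida, M. Matabuena and J. C. Vidal, ``The $\FA$ quantifier fuzzification mechanism: analysis of convergence and efficient implementations,'' arXiv:1902.02132.

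\bibitem{DT} Z. Ditzian and V. Totik, \emph{Moduli of Smoothness}. Springer, 1987.

\bibitem{DZ} Z. Ditzian and X. Zhou, ``Optimal approximation class for multivariate Bernstein operators,'' \emph{Pacific J. Math.}, vol. 158, 1993.

\bibitem{Glockner} I. Gl\"ockner, \emph{Fuzzy Quantifiers: A Computational Theory}. Springer, 2006.

\bibitem{Hoeffding56} W. Hoeffding, ``On the distribution of the number of successes in independent trials,'' \emph{Ann. Math. Statist.}, vol. 27, 1956.

\bibitem{Hoeffding63} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.

\bibitem{KZ} H.-B. Knoop and X.-L. Zhou, ``The lower estimate for linear positive operators (II),'' \emph{Results Math.}, vol. 25, 1994.

\bibitem{Kolomoitsev} Yu. Kolomoitsev, ``Approximation by Bernstein operators in discrete and integral $L_p$ metrics,'' arXiv:2612.20288.

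\bibitem{Totik} V. Totik, ``Approximation by Bernstein polynomials,'' \emph{Amer. J. Math.}, vol. 116, 1994.

\bibitem{Whitney} H. Whitney, ``On functions with bounded $n$th differences,'' \emph{J. Math. Pures Appl.}, vol. 36, 1957.

\bibitem{Zadeh} L. A. Zadeh, ``A computational approach to fuzzy quantifiers in natural languages,'' \emph{Comput. Math. Appl.}, vol. 9, 1983.

\end{thebibliography}

\appendices
\section{Computation of the derivatives of the $\FA$ QFM}

Here we prove Proposition \ref{prop:grad}. Throughout, $Z$ is a count function and $X$ has entries in $[0,\hf]$.

We work with complex homogeneous polynomials, called \emph{forms}, in variables $z_A$, $A\subseteq[n]$. Let $\|\cdot\|$ be the sum of the absolute values of the coefficients. This norm is submultiplicative. For $y\in\mathbb C^n$ and a set $S$ of row indices, put
\[
P(y)=\sum_A\pi_A(y)z_A,\qquad v_j(y)=\partial_jP(y),\qquad P_S=\prod_{i\in S}P(x_i),\qquad s_A(S)=\sum_{i\in S}x_i^A .
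\]
Note that $v_j$ does not depend on $y_j$, and that $\|P(y)\|=1$ for $y\in[0,1]^n$. Define a linear functional $G$ on forms of degree $m$ by letting $G(z_{A_1}\cdots z_{A_m})$ be the value of $Z$ on the matrix with rows $1_{A_1},\ldots,1_{A_m}$. On any matrix with rows $y^{(1)},\ldots,y^{(m)}$, the value of $F$ is then $G(P(y^{(1)})\cdots P(y^{(m)}))$. Below, $R$ denotes any form whose degree makes the argument of $G$ have degree $m$.

Let $\mathcal W_j=\{w\in\{0,\hf,1\}^n:w_j=\hf\}$ and $A(w)=\{l:w_l\neq0\}$.

\begin{lemma}\label{lem:block}
For $w\in\mathcal W_j$ and $k\geq0$,
\[
\|v_j(w)P(w)^k\|\leq\frac2{\sqrt{k+1}},\qquad \big|G\big(v_j(w)^2P(w)^kR\big)\big|\lesssim\frac{\Omega\|R\|}{k+1}.
\]
\end{lemma}

\begin{proof}
Let $P^+$ and $P^-$ be the values of $P$ when $w_j$ is changed to $1$ and to $0$. Then $P(w)=(P^++P^-)/2$ and $v_j(w)=P^+-P^-$. Take independent uniform signs $\varepsilon_1,\ldots,\varepsilon_p$, and put $V=p^{-1/2}\sum_i\varepsilon_i$ and $M=\prod_iP^{\varepsilon_i}$. The form $M$ has norm $1$ and is symmetric in the signs. For $p=k+1$,
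\[
v_j(w)P(w)^k=2\,\EE[\varepsilon_1M]=2p^{-1/2}\,\EE[VM],
\]
which gives the first bound. For $p=k+2$,
\[
v_j(w)^2P(w)^k=4\,\EE[\varepsilon_1\varepsilon_2M]=\frac4{k+1}\,\EE[(V^2-1)M].
\]
By linearity we may assume that $R$ is a monomial. Then $G(MR)$ is the value of $F$ on a matrix with entries in $\{0,\hf,1\}$. The value of $Z$ on that matrix is $g(p/2+\sqrt p\,V/2)$, for a section $g$ that does not depend on the signs. By Lemmas \ref{lem:dyadic} and \ref{lem:growth}, $G(MR)$ differs from an affine function of $V$ by $\lesssim\Omega(1+V^2)^2$. Affine functions of $V$ are orthogonal to $V^2-1$, and $\EE(1+V^2)^3\leq28$. The second bound follows.
\end{proof}

To pass to unequal rows we extract a symmetric binomial component, a familiar technique in local limit theory.

\begin{lemma}\label{lem:mix}
For $w\in\mathcal W_j$, $A=A(w)$ and any set $S$ of rows,
\[
\|v_j(w)P_S\|\lesssim\frac1{\sqrt{1+s_A(S)}},\qquad \big|G\big(v_j(w)^2P_SR\big)\big|\lesssim\frac{\Omega\|R\|}{1+s_A(S)}.
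\]
\end{lemma}

\begin{proof}
Replace each $x_{il}$, $i\in S$, by an independent variable with the same mean, taking values in $\{0,w_l\}$ if $l\in A$ and in $\{0,1\}$ otherwise. This is possible because $x_{il}\leq\hf$. The expectation of the new product of forms is $P_S$. Row $i$ becomes $w$ with probability at least $2^{-n}x_i^A$. Thus the number $k$ of such rows is a sum of independent Bernoulli variables with mean $\mu\geq2^{-n}s_A(S)$, and
\[
\EE\frac1{k+1}=\int_0^1\EE t^k\,dt\leq\int_0^1e^{-\mu(1-t)}dt\leq\frac2{1+\mu}.
\]
Apply Lemma \ref{lem:block} to each outcome, noting that the other rows contribute a factor of norm $1$. Then take expectations, using Jensen's inequality for the first bound.
\end{proof}

Next we express general directions through those of $\mathcal W_j$. The Lagrange polynomials for the nodes $0,\hf,1$ are
\[
L_0(t)=(1-t)(1-2t),\qquad L_{1/2}(t)=4t(1-t),\qquad L_1(t)=t(2t-1).
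\]
Put $c_{j,w}(y)=\prod_{l\neq j}L_{w_l}(y_l)$. Both $v_j$ and $v_j^2$ have degree at most $2$ in each $y_l$, so
\begin{equation}\label{eq:lag}
v_j(y)=\sum_{w\in\mathcal W_j}c_{j,w}(y)\,v_j(w),\qquad v_j(y)^2=\sum_{w\in\mathcal W_j}c_{j,w}(y)\,v_j(w)^2 .
\end{equation}
If all coordinates of $y$ have modulus at most $\hf$, then
\begin{equation}\label{eq:coef}
|c_{j,w}(y)|\lesssim|y^{A(w)\setminus\{j\}}|,\qquad|\partial_lc_{j,w}(y)|\lesssim|y^{A(w)\setminus\{j,l\}}|\quad(l\neq j).
\end{equation}

\begin{lemma}\label{lem:prod}
One can choose $\eta>0$, depending only on $n$ and with $1/\eta\lesssim1$, so that the following holds. Let $S$ omit at most $D$ rows, let $0\leq r\leq D$, and let each of $u_1,\ldots,u_r$ have the form $P(y)-P(y')$ with $y,y'$ light. Then, for $w\in\mathcal W_j$,
\[
\big|G\big(v_j(w)^2\,u_1\cdots u_r\,P_SR\big)\big|\lesssim4^{-r}\,\frac{\Omega\|R\|}{1+s_{A(w)}},
\]
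with an implied constant independent of $r$.
\end{lemma}

\begin{proof}
We have $P(y)-P(0)=\sum_ly_l\,v_l(y_1,\ldots,y_{l-1},0,\ldots,0)$. A light $y$ satisfies $|y^A|\leq|y^A|^{1/2}\leq\sqrt{\eta(1+s_A)}$. By (\ref{eq:lag}) and (\ref{eq:coef}), each $u_t$ is therefore a linear combination of the $n3^{n-1}$ forms $v_l(w')$, with $l\in[n]$ and $w'\in\mathcal W_l$, whose coefficients have modulus $\lesssim\sqrt{\eta(1+s_{A(w')})}$.

Expand the product and fix one term, with factors $v_{l_t}(w^{(t)})$ for $1\leq t\leq r$. Put $A_0=A(w)$ and $A_t=A(w^{(t)})$. We partition $S$ into $S_0,\ldots,S_r$ by the round-robin rule of fair division: the indices $t=0,\ldots,r$ take turns, and $t$ picks a remaining row with the largest $x_i^{A_t}$. At most $r$ rows are taken before the first pick of $t$. Each pick of $t$ has a value $x_i^{A_t}$ at least as large as that of each of the next $r$ rows taken. Since all values are at most $1$,
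\[
s_{A_t}\leq D+r+(r+1)\,s_{A_t}(S_t),\qquad\text{and so}\qquad1+s_{A_t}\leq3D\,(1+s_{A_t}(S_t)).
\]
By Lemma \ref{lem:mix}, $\|v_{l_t}(w^{(t)})P_{S_t}\|\lesssim(1+s_{A_t})^{-1/2}$ for $t\geq1$. Absorb these factors into $R$, and apply the second bound of that lemma to $S_0$. Summing over the terms of the expansion, the quantity to be estimated is
\[
\lesssim(\kappa\sqrt\eta)^r\,\frac{\Omega\|R\|}{1+s_{A_0}} .
\]
Here $\kappa=C_1^n$ collects the constants that belong to one factor, and $C_1$ is absolute. Neither $\kappa$ nor the implied constant depends on $r$ or $\eta$. We take $\eta=(4\kappa)^{-2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:grad}]
Number the rows so that $I=\{1,\ldots,p\}$ with $1\leq p\leq D$. Let $S$ be the set of the other rows and let $P_i=P(x_i)$. Define a polynomial in $\zeta$, whose coefficients are forms, by
\[
\tau(\zeta)=\sum_{r=0}^{p-1}\ \prod_{i=1}^{r}(P_i-\zeta)\prod_{i=r+2}^{p}P_i .
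\]
Telescoping gives $\zeta\tau(\zeta)=\prod_{i\in I}P_i-\prod_{i\in I}(P_i-\zeta)$. As $P_i\neq0$, it follows that $\tau(P_i)=P_{I\setminus\{i\}}$. The polynomial
\[
\psi(y)=G\big(v_j(y)\,\tau(P(y))\,P_S\big)
\]
therefore satisfies $\psi(x_i)=\partial F/\partial x_{ij}(X)$ for all $i\in I$. We show that it is nearly multi-affine.

Since $P$ is multi-affine, for $l\neq j$ we have
\begin{equation}\label{eq:der}
\partial_j\psi=G\big(v_j^2\,\tau'(P)\,P_S\big),\qquad
\partial_l^2\psi=G\Big(\big[\partial_j(v_l^2)\,\tau'(P)+v_j\,v_l^2\,\tau''(P)\big]P_S\Big).
\end{equation}
Fix $x=x_i$ with $i\in I$, and denote its coordinates by $a_1,\ldots,a_n$. Let $y$ range over the polydisc $|y_l|\leq a_l$, $l\in[n]$. All its points are light.

For $\nu=1,2$, the $r$-th summand of $\tau$ contributes to $\tau^{(\nu)}(P(y))$ only if $r\geq\nu$, and then it contributes at most $r^\nu$ terms. Each term is a product of $r-\nu$ differences $P_{i'}-P(y)$, with $i'\in I$, and a form of norm $1$. The series $\sum_rr^\nu4^{\nu-r}$ converges. Hence Lemma \ref{lem:prod} gives, for every $l\in[n]$ and $w\in\mathcal W_l$,
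\[
\big|G\big(v_l(w)^2\,\tau^{(\nu)}(P(y))\,P_SR\big)\big|\lesssim\frac{\Omega\|R\|}{1+s_{A(w)}} .
\]
Insert (\ref{eq:lag}) into (\ref{eq:der}), and use (\ref{eq:coef}) and $\|v_j(y)\|\leq2^n$. On the polydisc we obtain
\begin{equation}\label{eq:small}
|\partial_j\psi|\lesssim\Omega\,\ell_j(x),\qquad
a_l\,|\partial_l^2\psi|\lesssim\Omega\sum_{A\ni l}\frac{x^{A\setminus\{j\}}}{1+s_A}\leq2\,\Omega\,\ell_j(x)\quad(l\neq j).
\end{equation}
The last inequality holds because $s_A\geq s_{A\cup\{j\}}$.

Finally, define $T_jh=h|_{y_j=0}$ and, for $l\neq j$, $T_lh=h|_{y_l=0}+y_l(\partial_lh)|_{y_l=0}$. Put $\Lambda=T_1\cdots T_n\psi$. This function is multi-affine, does not depend on $y_j$, and is the same for all $i\in I$. By Cauchy's estimate, each $T_l$ at most doubles the maximum modulus on the polydisc. This is trivially true when $a_l=0$. By Taylor's formula and (\ref{eq:small}), $|\psi-T_l\psi|\lesssim\Omega\,\ell_j(x)$ on the polydisc for every $l\in[n]$. Since
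\[
\psi-\Lambda=\sum_{l=1}^nT_1\cdots T_{l-1}(\psi-T_l\psi),
\]
we conclude that $|\psi(x)-\Lambda(x)|\lesssim\Omega\,\ell_j(x)$.
\end{proof}

\end{document}
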